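\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problemassumption}{Problem Assumption}[section]
\newtheorem{stepassumption}{Step Assumption}[section]
\newtheorem{parameterassumption}{Parameter Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}

\title{Sharp Gradient Complexity Exponents for Nonsmooth Regularized Bound-Constrained Optimization with Lipschitz Hessians on $\ell_q$-Bounded Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

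\begin{abstract}
We determine, up to logarithmic factors, how many gradient evaluations are needed to find an approximate KKT point of $f+h$ subject to $x\ge0$, under the componentwise test $x_iz_i\le\epsilon$ of interior-point methods. We assume that $f$ has Lipschitz gradient and Hessian and bounded oscillation on the feasible set, that $h$ is any known proper lower semicontinuous function, and that the feasible set contains a positive point and is bounded in the $\ell_q$-norm. The optimal exponent of $1/\epsilon$ is $\max\{3/2,(2q+2)/(q+2)\}$ for deterministic algorithms and $\max\{3/2,(5q+4)/(3q+4)\}$ for randomized algorithms. A quasi-Newton barrier method with a scaled trust region attains both. Its deterministic bound is independent of the dimension, and its randomized bound depends on the dimension logarithmically. For $q=2$, it needs $O(\epsilon^{-3/2})$ gradients, an exponent that exact Hessians cannot improve, whereas deterministic methods that enforce exact complementarity have exponent at least $2$. The lower bounds use a nonconvex $h$ and a dimension polynomial in $1/\epsilon$.
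\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:nlp}
 \underset{x\in\R^n}{\text{minimize}}\ f(x)+h(x)\quad\text{subject to } x\ge0,
\end{equation}
where $f$ is smooth and expensive to evaluate, and $h:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc). No convexity is assumed.

Leconte and Orban \cite{LO} compare two approaches to \eqref{eq:nlp}. Projected-directions methods add the indicator of the orthant to $h$. Interior-point methods work with the barrier objective
\begin{equation}\label{eq:barrier}
 F:=f+h+\phi,\qquad \phi(x):=-\mu\sum_{i=1}^n\log x_i .
\end{equation}
Their aim is to save evaluations of $f$ and $\nabla f$, and their quasi-Newton interior-point method does so on two of four test problems. They propose a scaled trust region as future work. This raises two questions. How few evaluations can suffice? Can an interior-point method have a provable advantage?

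We answer both when $\nabla f$ and $\nabla^2f$ are Lipschitz, the feasible set contains a positive point and lies in an $\ell_q$-ball of fixed radius, and $f$ has bounded oscillation on it. We use the approximate KKT conditions of \cite{LO}, and count only evaluations of $f$ and its derivatives. Up to logarithmic factors in $n$ and $1/\epsilon$, the worst-case number of gradient evaluations is $\epsilon^{-\gamma}$, with $\gamma$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|ccc}
 & $1\le q\le\infty$ & $q\le2$ & $q=4$ & $q=\infty$\\\hline
deterministic & $\max\{\frac32,\frac{2q+2}{q+2}\}$ & $3/2$ & $5/3$ & $2$\\
randomized & $\max\{\frac32,\frac{5q+4}{3q+4}\}$ & $3/2$ & $3/2$ & $5/3$
\end{tabular}
\end{center}
Theorem~\ref{thm:upper} gives the upper bounds, for every proper lsc $h$. Theorem~\ref{thm:lower} gives the lower bounds, for all algorithms, with $h$ the indicator of a finite union of segments. It also shows that higher derivatives cannot improve the exponent $3/2$. Finally, it shows that for $q=2$ the termination test of projected-directions methods forces the exponent $2$ on deterministic algorithms, in contrast with the $3/2$ of the table.

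The upper bounds come from the geometry of the barrier. In a trust region $\sum_i|s_i|/x_i\le\rho$, an error in entry $(i,j)$ of the Hessian matters only in proportion to $x_ix_j$. Because $\|x\|_q$ is bounded, few columns need to be accurate at any time, and a bounded number of gradients per iteration, on average, keeps them so.

\subsubsection*{Related research}

Aravkin, Baraldi and Orban \cite{ABO} obtain $O(\epsilon^{-2})$ evaluations for proximal trust-region methods. De Marchi and Themelis \cite{DT} and Leconte and Orban \cite{LO} study the convergence of barrier methods with nonsmooth $h$, and Azmi and De Marchi \cite{AD} bound their complexity under hypotheses on the barrier subproblems.

Bian, Chen and Ye \cite{BCY} and Haeser, Liu and Ye \cite{HLY} give interior-point methods with complexity $O(\epsilon^{-2})$ using gradients and $O(\epsilon^{-3/2})$ using full Hessians. O'Neill and Wright \cite{OW} need $\tilde O(n\epsilon^{-3/4}+\epsilon^{-7/4})$ gradients and Hessian-vector products when $h=0$, without a bounded feasible set. From \cite{HLY,OW} we take the use of a single barrier parameter and of the scaled barrier gradient as a KKT certificate.

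Hamaguchi, Marumo and Takeda \cite{HMT} prove that deterministic first-order methods need $\Omega(\epsilon^{-2})$ evaluations to make the Euclidean residual of a composite problem small, even if $f$ is quadratic. Part~(iv) of Theorem~\ref{thm:lower} is a version of their bound within our class. For unconstrained problems and the Euclidean gradient norm, the optimal exponent is $7/4$, with or without randomization; see Zhang et al.\ \cite{Zh} and the references there.

Doikov and Grapiglia \cite{DG}, Jiang, Mokhtari and Patitucci \cite{JMP}, and Adil et al.\ \cite{ABSZ} go below $7/4$ by reusing curvature information, at the price of a power of $n$. Our column updates are lazy finite differences in the spirit of \cite{DG}. Our random update applies the recursive estimator of Cutkosky and Orabona \cite{CO} to the Hessian.

Carmon et al.\ \cite{CDHS} establish the exponent $3/2$ for second-order oracles on $\R^n$; see \cite{Wu,Box} for second-order oracles in low dimension. Our lower bounds borrow hidden paths from Vavasis \cite{V}, chains of hidden vectors from \cite{CDHS}, truncated likelihood ratios from Simchowitz, El Alaoui and Recht \cite{SER}, and sparse random vectors from Kane and Nelson \cite{KN}. Gates that open on a fixed schedule also appear in \cite{Zh}. Our reuse of coordinates resembles Bennett's reuse of memory \cite{B}.

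\subsubsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $X=\operatorname{diag}(x)$. For $x>0$, $\|s\|_x:=\|X^{-1}s\|_1$. We set $\phi=+\infty$ outside the open orthant and $1/\infty=0$. Projectors are orthogonal. A \emph{sign vector} has independent components uniform in $\{-1,1\}$. For $p\in\{2,4\}$,
\begin{equation}\label{eq:exponent}
 \bar q:=\max\{p,q\},\qquad \nu:=\frac2p-\frac2{\bar q}\in[0,1],\qquad
 \gamma_p(q):=\frac{3-\nu}{2-\nu}.
\end{equation}
The two rows of the table are $\gamma_2(q)$ and $\gamma_4(q)$.

\section{Background}

We use the limiting subdifferential $\partial h$ of \cite{RW}. Adding a smooth function shifts it by the gradient, and $\partial(h+g)\subset\partial h+\partial g$ if $g$ is locally Lipschitz \cite[Exercises 8.8 and 10.10]{RW}. If $h$ is the indicator of a closed set $S$, each element of $\partial h(x)$ is a limit of regular normals at points of $S$ that converge to $x$. A regular normal $w$ at $x$ satisfies $w^Td\le0$ whenever $x+td\in S$ for all small $t>0$.

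\begin{proposition}\label{prop:tails}
The following tail bounds hold.
\begin{enumerate}
\item[(a)] (Azuma--Hoeffding.) Let $Y_l$ be adapted, with $\E[\exp(tY_l)\mid\text{past}]\le\exp(t^2\sigma_l^2/2)$ for all $t$ and constants $\sigma_l$. If $\sum_l\sigma_l^2\le\sigma^2$, then $\Prob(|\sum_lY_l|>\Gamma\sigma)\le2\exp(-\Gamma^2/2)$. For a sign vector $\xi$, $w^T\xi$ satisfies the hypothesis with constant $\|w\|$.
\item[(b)] (Bernstein form of \cite[Theorem 3.4]{P}.) If $Y_l$ are independent centered random vectors with $\|Y_l\|\le b$ and $\sum_l\E\|Y_l\|^2\le V$, then $\Prob(\|\sum_lY_l\|\ge t)\le2\exp(-t^2/(2V+2bt/3))$.
\item[(c)] (\cite[Theorem II.13]{DS}.) An $m\times m$ matrix $W$ with independent standard normal entries satisfies $\Prob(\|W\|>3\sqrt m)\le\exp(-m/2)$.
\end{enumerate}
\end{proposition}

The next lemma is the form of the truncated likelihood argument of \cite{SER} that we need.

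\begin{lemma}\label{lem:gauss}
Under $\Prob_\Theta$, let $Z$ be Gaussian with mean $\Theta$ and covariance $\tau^2I$. A procedure observes the inner products of $Z$ with a bounded number of vectors, each determined by the earlier observations. Let $E$ be an event determined by the observations, on which the projection of $\Theta$ onto the span of those vectors has squared norm at most $8\tau^2$. Then $\Prob_\Theta(E)\le\exp(4)\,\Prob_0(E)^{1/2}$.
\end{lemma}

\begin{proof}
By Gram--Schmidt, we may assume that the vectors $g_l$ are orthonormal. Given the past, $Y_l:=g_l^TZ/\tau$ is normal with variance $1$ and mean $\theta_l:=g_l^T\Theta/\tau$. The likelihood ratio of the observations is thus $\exp\sum_l(\theta_lY_l-\theta_l^2/2)$. On $E$, its square is at most $\exp(8)\exp\sum_l(2\theta_lY_l-2\theta_l^2)$. The last factor has mean $1$ under $\Prob_0$, and Cauchy--Schwarz gives the result.
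\end{proof}

\section{Stationarity}

The constants $L,M,R,\Delta>0$ and $q\in[1,\infty]$ are fixed throughout.

\begin{problemassumption}\label{asm:problem}
The function $f$ is twice continuously differentiable on $\R^n$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $M$-Lipschitz. The function $h$ is proper and lsc. The set $\Omega:=\{x\ge0\mid h(x)<\infty\}$ contains a point $x>0$. For all $x,x'\in\Omega$, $\|x\|_q\le R$ and $f(x)-f(x')\le\Delta$.
\end{problemassumption}

Upper bounds on the variables may be included in $h$. A box with sides of fixed length corresponds to $q=\infty$.

\begin{definition}[\cite{LO}]\label{def:kkt}
A point $x\ge0$ is \emph{$(\epsilon_p,\epsilon_d)$-KKT} if some $z\ge0$ and $v\in\partial h(x)$ satisfy
\[
 \|\nabla f(x)+v-z\|\le\epsilon_d,\qquad x_iz_i\le\epsilon_p\quad(i=1,\dots,n).
\]
\end{definition}

Our method returns an $(\epsilon,0)$-KKT point, and the matching lower bounds hold for the weaker $(\epsilon,\epsilon)$ test. Complementarity is measured componentwise, so $x^Tz$ may be as large as $n\epsilon$. Projected-directions methods take $-z$ in the normal cone to the orthant, and hence aim at $(0,\epsilon)$-KKT points.

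An \emph{algorithm} is given $n$, $h$, $\epsilon$ and the constants above. An \emph{evaluation}, or query, returns $f$ and $\nabla f$ at any point of $\R^n$. The queries and the output are measurable functions of the earlier answers and, for a randomized algorithm, of a random seed. All other computation is free.

\section{Barrier methods}

We describe a deterministic method ($p=2$) and a randomized method ($p=4$) together. The latter may fail with probability $\delta\in(0,1)$. Let $\Gamma:=1$ if $p=2$, and $\Gamma:=4\sqrt{\log(n/(\epsilon\delta))}$ if $p=4$. Define
\begin{equation}\label{eq:params}
\begin{gathered}
 \mu:=\frac\epsilon2,\qquad
 r:=\Bigl(\frac{\mu}{30R\Gamma M^{1-\nu}L^\nu}\Bigr)^{1/(2-\nu)},\qquad \rho:=\frac rR,\\
 \bar a:=\Bigl\lceil\frac L{Mr}\Bigr\rceil,\qquad
 T:=\Bigl\lfloor\frac{6\Delta}{\mu\rho}\Bigr\rfloor+1 .
\end{gathered}
\end{equation}

\begin{parameterassumption}\label{asm:small}
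We have $\epsilon\le\frac14$, $\rho\le\frac12$, $Mr\le L$ and $\bar a\le T$. If $q<\infty$, then $\bar q\rho\le1$. If $p=4$, then $T+1\le\Gamma\epsilon^{-2}$.
\end{parameterassumption}

These conditions hold for all $\epsilon$ below a threshold that depends only on $L,M,R,\Delta,q$. For the last one, note that $\Gamma\ge1$ and $T=O(\Gamma^{2/3}\epsilon^{-5/3})$ when $p=4$. Since $\bar a\le2L/(Mr)$, the choice of $r$ gives
\begin{equation}\label{eq:key}
 5RMr^2\Gamma\bar a^{\nu}\le\mu/3 .
\end{equation}

\subsection{Barrier subproblem}

At $x_k>0$ with $h(x_k)<\infty$, and for a symmetric matrix $B_k$, our model of $F$ is
\[
 m_k(s):=f(x_k)+\nabla f(x_k)^Ts+\tfrac12s^TB_ks+(h+\phi)(x_k+s).
\]
If $\|s\|_{x_k}\le\rho$, then $\frac12x_k\le x_k+s\le\frac32x_k$ and $\|s\|\le r$.

\begin{stepassumption}\label{asm:step}
The step satisfies $\|s_k\|_{x_k}\le\rho$ and one of the following:
\begin{enumerate}
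\item[(a)] $m_k(0)-m_k(s_k)\ge\mu\rho/3$;
\item[(b)] a vector $w_k\in\partial m_k(s_k)$ is available with $\|X_kw_k\|_\infty\le\mu/3$.
\end{enumerate}
\end{stepassumption}

\begin{lemma}
A step satisfying Step Assumption~\ref{asm:step} exists.
\end{lemma}

\begin{proof}
The lsc function $m_k+\frac\mu3\|\cdot\|_{x_k}$ has a minimizer in the compact set $\|s\|_{x_k}\le\rho$. If the minimizer is on the boundary, comparison with $s=0$ gives (a). Otherwise, Fermat's rule and the sum rule give (b).
\end{proof}

Any stationary point of that auxiliary problem that is no worse than $s=0$ serves equally well. Write $H_k:=\nabla^2f(x_k)$. We call $B_k$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
 x_{k,i}\,x_{k,j}\,|(B_k-H_k)_{ij}|\le4R^2Mr\Gamma\bar a^\nu\quad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:progress}
Let $B_k$ be accurate and $x_+:=x_k+s_k$. In case (a), $F(x_+)\le F(x_k)-\mu\rho/6$. In case (b), $x_+$ is $(\epsilon,0)$-KKT.
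\end{lemma}

\begin{proof}
Taylor's theorem, \eqref{eq:accurate} and \eqref{eq:key} give
\begin{align*}
 |F(x_+)-m_k(s_k)|&\le2R^2Mr\Gamma\bar a^\nu\rho^2+\tfrac16Mr^3\le\mu\rho/6,\\
 \|X_k(\nabla f(x_+)-\nabla f(x_k)-B_ks_k)\|_\infty&\le4R^2Mr\Gamma\bar a^\nu\rho+\tfrac12RMr^2\le\mu/3 .
\end{align*}
The first bound settles case (a). In case (b), $w_k=\nabla f(x_k)+B_ks_k-\mu X_+^{-1}e+v$ with $v\in\partial h(x_+)$. Set $z:=\nabla f(x_+)+v$. The second bound gives $\|X_k(z-\mu X_+^{-1}e)\|_\infty\le2\mu/3$. As $x_+\le\frac32x_k$, we get $\|X_+z-\mu e\|_\infty\le\mu$, that is, $0\le X_+z\le\epsilon e$.
\end{proof}

\subsection{Hessian approximations}

Let $\omega:=r/(n\bar a)$ and $y(x,d):=(\nabla f(x+\omega d)-\nabla f(x))/\omega$. If $d$ is a sign vector or a coordinate vector, then
\begin{equation}\label{eq:fd}
 \|y(x,d)-\nabla^2f(x)d\|\le\tfrac12M\omega n=Mr/(2\bar a).
\end{equation}
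Algorithm~\ref{alg} maintains a nonsymmetric estimate $C_k$ of $H_k$. It recomputes column $i$ more often when $x_{k,i}$ is large.

\begin{algorithm}[Quasi-Newton barrier method with a scaled trust region]\label{alg}
Choose $x_0\in\operatorname{argmin}(h+\phi)$. If $p=2$, set $C_0=0$. If $p=4$, let $C_0$ be the average of $y(x_0,\xi)\xi^T$ over $\bar a$ independent sign vectors $\xi$. For $k=0,\dots,T-1$, do the following.
\begin{enumerate}
\item If $k\ge1$ and $p=2$, set $C_k=C_{k-1}$. If $k\ge1$ and $p=4$, draw a new sign vector $\xi_k$ and, with $\vartheta:=1-1/\bar a$, set
\[
 C_k=\vartheta C_{k-1}+\bigl(y(x_k,\xi_k)-\vartheta\,y(x_{k-1},\xi_k)\bigr)\xi_k^T .
\]
\item For each $i$, let $l$ be the last iteration at which column $i$ was refreshed, with $l=-\infty$ if there is none. Set $a_{k,i}=\min\{\bar a,k-l\}$. If $x_{k,i}\,a_{k,i}^{1/\bar q}>R$, \emph{refresh} the column: replace $C_ke_i$ with $y(x_k,e_i)$ and reset $a_{k,i}=1$.
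\item For each pair of indices, ordered so that $x_{k,i}\ge x_{k,j}$ with ties broken by index, set $(B_k)_{ij}=(B_k)_{ji}=(C_k)_{ji}$.
\item Compute $s_k$ satisfying Step Assumption~\ref{asm:step}. In case (b), return $x_k+s_k$. Otherwise, set $x_{k+1}=x_k+s_k$.
\end{enumerate}
\end{algorithm}

The point $x_0$ exists because $h+\phi$ is proper and lsc with bounded domain. Computing it requires no evaluation, and Problem Assumption~\ref{asm:problem} gives
\begin{equation}\label{eq:gap}
 F(x_0)-\inf F\le\Delta .
\end{equation}

\subsection{Complexity of the iterations}

\begin{lemma}\label{lem:accuracy}
If $p=2$, every $B_k$ is accurate. If $p=4$, the same holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We show that, after step 2,
\begin{equation}\label{eq:column}
 \|(C_k-H_k)e_i\|_\infty\le4Mr\Gamma a_{k,i}^{2/p}\quad\text{for all }k,i.
\end{equation}
Step 2 ensures that $x_{k,i}^2a_{k,i}^{2/\bar q}\le R^2$, and hence that $x_{k,i}^2a_{k,i}^{2/p}\le R^2\bar a^\nu$. Thus \eqref{eq:column} and step 3 imply \eqref{eq:accurate}.

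Let $p=2$. A column last refreshed at iteration $l$ has error at most $Mr/2+\min\{Mr(k-l),2L\}$. A column never refreshed has error at most $L$. Both give \eqref{eq:column}, because $L\le Mr\bar a$.

Let $p=4$. Put $D_k:=H_k-\vartheta H_{k-1}$, with $D_k:=0$ after termination. This matrix is determined before $\xi_k$ is drawn, and $\|D_k\|\le Mr+L/\bar a\le2Mr$. By \eqref{eq:fd}, step 1 yields
\[
 C_k-H_k=\vartheta(C_{k-1}-H_{k-1})+N_k+E_k,\qquad N_k:=D_k(\xi_k\xi_k^T-I),
\]
where the entries of $E_k$ are at most $Mr/\bar a$ in absolute value. Likewise, the initial error is $N_0+E_0$, where $N_0$ is the average of the $\bar a$ matrices $H_0(\xi\xi^T-I)$. By induction, the finite-difference errors contribute at most $Mr$ to any entry. The rest of entry $(j,i)$ of $C_k-H_k$ is
\begin{equation}\label{eq:mart}
 \sum_{l<t\le k,\ t\ge0}\vartheta^{k-t}(N_t)_{ji},
\end{equation}
where $l$ is the last refresh of column $i$.

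For $t\ge1$, $(N_t)_{ji}=\xi_{t,i}\sum_{i'\ne i}(D_t)_{ji'}\xi_{t,i'}$ satisfies the hypothesis of Proposition~\ref{prop:tails}(a) with constant $2Mr$. The entry $(N_0)_{ji}$ does so with constant $L/\sqrt{\bar a}\le Mr\sqrt{\bar a}$. Moreover, $\sum_{t\ge0}\vartheta^{2t}\le\bar a$. Therefore, for each fixed $(i,j,k,l)$, the sum \eqref{eq:mart} exceeds $Mr\Gamma\sqrt{5\min\{\bar a,k-l\}}$ in absolute value with probability at most $2\exp(-\Gamma^2/2)$. With $u:=n/(\epsilon\delta)\ge4$, the union of all these events has probability at most
\[
 2n^2(T+1)^2u^{-8}\le32\,n^2\epsilon^{-4}u^{-8}\log u\le32\,\delta u^{-4}\log u\le\delta .
\]
Outside of it, \eqref{eq:column} holds whatever the refresh times are.
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg} performs at most $7T$ refreshes.
\end{lemma}

\begin{proof}
There are none if $q=\infty$. Otherwise, set $x_t:=x_0$ for $t<0$. To a refresh of column $i$ at iteration $k$, associate the window $\{k-a+1,\dots,k\}$, where $a$ is the value of $a_{k,i}$ before the reset. The windows of one column are disjoint subsets of $\{1-\bar a,\dots,T-1\}$.

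Suppose that $x_{t,i}^{\bar q}\ge\frac12x_{k,i}^{\bar q}$ throughout the window. Then the sum of $(x_{t,i}/R)^{\bar q}$ over the window exceeds $\frac12$. Since $\|x_t\|_{\bar q}\le R$ for all $t$, there are at most $2(T+\bar a)\le4T$ such refreshes.

In any other window, $\log x_{t,i}$ varies by more than $(\log2)/\bar q$. Each step satisfies $\sum_i|\log x_{t+1,i}-\log x_{t,i}|\le2\rho$. Hence there are at most $2\rho\bar qT/\log2\le3T$ such refreshes.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Problem Assumption~\ref{asm:problem} and Parameter Assumption~\ref{asm:small}, Algorithm~\ref{alg} uses at most
\[
 12T=O\Bigl(1+\Delta\,(\Gamma M^{1-\nu}L^\nu)^{1/(2-\nu)}\,(R/\epsilon)^{\gamma_p(q)}\Bigr)
\]
gradient evaluations, where the implied constant is absolute. It returns an $(\epsilon,0)$-KKT point, always if $p=2$, and with probability at least $1-\delta$ if $p=4$.
\end{theorem}

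\begin{proof}
Suppose that every $B_k$ is accurate. By Lemma~\ref{lem:progress}, $T$ iterations in case (a) would reduce $F$ by more than $\Delta$, contrary to \eqref{eq:gap}. Thus case (b) occurs and the output is $(\epsilon,0)$-KKT. Lemma~\ref{lem:accuracy} gives the probability. The gradient is evaluated at most $T+1$ times at the iterates and the output, $\bar a\le T$ times for $C_0$, $2T$ times in step 1, and $7T$ times in step 2 by Lemma~\ref{lem:count}.
\end{proof}

The choice of $x_0$ and the oscillation of $f$ enter only through \eqref{eq:gap}. Any positive $x_0\in\Omega$ may be used if $\Delta$ is replaced with
\[
 (f+h)(x_0)-\inf_\Omega(f+h)+\mu\sum_i\log(R/x_{0,i}).
\]

\section{Lower bounds}

The feasible set of the hard problem is a union of paths, one for each guess of $N$ secret keys. The objective decreases along a step of a path if the relevant guesses are right, and increases otherwise. Each evaluation reveals only a bounded number of new keys.

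Because the feasible set is bounded, successive steps cannot use fresh coordinates. We therefore pass the decrease achieved so far up a binary tree, and reuse $O(\log N)$ blocks of variables. At the high levels of the tree, keys are checked by small bumps. At the low levels, bumps would be too flat, and keys are checked by quadratic forms instead.

\subsection{Parameters and codebooks}

Let $J$ be a large integer. We write $a\lesssim b$ if $a\le J^Cb$ for an absolute constant $C$ and all large $J$. An event is \emph{likely} if its probability tends to $1$ as $J\to\infty$, uniformly over algorithms. Set
\[
 \lambda:=2^{-J},\quad N:=2^{J+1}-1,\quad Q:=2^{100J},\quad \tau:=J^{-2},\quad \iota:=1/(20J).
\]
Given $j_0\in\{0,\dots,J\}$, also set
\[
 P:=2^{j_0},\quad K:=2P-2,\quad D:=5J(K+1),\quad n_0:=J^{12}D,\quad n_1:=J^4 .
\]
We treat the following cases together. In case II$_p$, we assume that $p\in\{2,4\}$ and $q>p$.
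\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
case & $j_0$ & $\kappa$ & $\varrho$ & $\epsilon_0$ & $\gamma$\\\hline
I & $0$ & -- & -- & $\lambda^{2/3}$ & $3/2$\\
II$_p$ & $\lfloor J/(3-\nu)\rfloor$ & $P^{1-2/p}$ & $2P^{-1/q}$ & $\lambda P$ & $\gamma_p(q)$\\
III & $J$ & $1$ & $2n_0^{-1/2}$ & $\lambda^{1/2}$ & $2$
\end{tabular}
\end{center}
In every case, $\frac12\lambda^{1/\gamma}\le\epsilon_0\le\lambda^{1/\gamma}$. In case II$_p$,
\begin{equation}\label{eq:balance}
 \lambda\kappa P^{2+2/q}=\lambda P^{3-\nu}\le1 .
\end{equation}

\begin{lemma}\label{lem:code}
For large $J$, there are disjoint sets $\C_0,\dots,\C_N$, each made of $Q$ unit vectors of $\R^{n_0}$ called codewords, with the following properties.
\begin{enumerate}
\item[(a)] Distinct codewords satisfy $|c^Tc'|\le\tau$.
\item[(b)] For each $t$ and each projector $\Pi$ of rank at most $D$, at most $\sqrt Q$ codewords $c\in\C_t$ have $\|\Pi c\|>\tau$.
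\item[(c)] For each $t$, $\|Q^{-1}\sum_{c\in\C_t}cc^T\|\le2/n_0$.
\item[(d)] In cases I and II$_p$, $\|c\|_1=J^6$. In case III, $\|c\|_\infty=n_0^{-1/2}$.
\item[(e)] Each codeword has a unit label $\ell(c)\in\R^{n_1}$, and $|\ell(c)^T\ell(c')|\le\iota$ for $c\ne c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the coordinates into $s$ equal groups, with $s=n_0$ in case III and $s=J^{12}$ otherwise. Independently in each group, give one uniformly chosen coordinate the value $\pm s^{-1/2}$ with a random sign, and set the others to zero. The resulting unit vector $\zeta$ satisfies (d) and $\E\zeta\zeta^T=I/n_0$. For a fixed $\Pi$ of rank at most $D$, Proposition~\ref{prop:tails}(b) with $b=J^{-6}$ and $V=J^{-12}$ gives
\[
 \Prob(\|\Pi\zeta\|\ge\tau/2)\le2\exp(-J^4/4)\le Q^{-3}.
\]
Draw all codewords as independent copies of $\zeta$. Rank-one projectors and a union bound show that (a) is likely.

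By the volume argument, the projectors of rank at most $D$ contain a $\tau/2$-net of size at most $(1+4/\tau)^{n_0^2}$. For a member of the net, the probability that $\sqrt Q$ codewords of $\C_t$ have $\|\Pi c\|\ge\tau/2$ is at most $Q^{\sqrt Q}Q^{-3\sqrt Q}$. Since $n_0\lesssim2^J$, (b) is likely.

The squared Frobenius distance from $Q^{-1}\sum_{c\in\C_t}cc^T$ to $I/n_0$ has mean at most $1/Q$. Thus (c) fails with probability at most $(N+1)n_0^2/Q$.

Finally, take the labels to be independent normalized sign vectors. A given pair violates (e) with probability at most $2\exp(-J^2/800)$, and there are $2^{O(J)}$ pairs.
\end{proof}

We fix such codebooks. Distinct labels are more than $1$ apart.

\subsection{The regularizer}

Number the nodes of a complete binary tree of height $J$ from $1$ to $N$ in post-order: left subtree, right subtree, root. Leaves have level $0$. The node that follows a node of level $j$ has level $j+1$ or $0$.

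A node is \emph{low} if its level is less than $j_0$, and \emph{high} otherwise. The low nodes form maximal runs $\{o+1,\dots,o+K\}$, where $o$ is $0$ or a high node. We call such a run \emph{phase} $o$.

The \emph{slot} $\sigma(i)$ of node $i$ is the pair made of its level and its side (left or right child, the root counting as left). If $i<i'$ have the same slot, then the parent of $i$ precedes $i'$. For a level $j$ and a codeword $c$, define
\[
 (r_j,[c]_j):=\begin{cases}
 \bigl((\kappa\lambda2^j)^{1/2},\ c\bigr)&\text{if }j<j_0,\\
 \bigl((\lambda2^j)^{1/3},\ \ell(c)\bigr)&\text{if }j\ge j_0.
 \end{cases}
\]
All $r_j$ are at most $1$. In case II$_p$, \eqref{eq:balance} gives $r_j\le\varrho/2$ for $j<j_0$.

The variable $y$ consists of a \emph{clock} $y_0\in\R$, a \emph{gate} $g\in\R^{n_1}$, and two blocks $\alpha_\sigma,\beta_\sigma$ for each slot. These blocks lie in $\R^{n_0}$ for low slots and in $\R^{n_1}$ for high slots.

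Draw independent uniform \emph{keys} $u_t\in\C_t$, $t=0,\dots,N$. A \emph{guess} is a sequence $v=(v_0,\dots,v_N)$ with $v_t\in\C_t$ and $v_0=u_0$. Each guess defines a polygonal path. Initially, $g=\ell(u_0)$, $\alpha_{\sigma(1)}=r_0[u_0]_0$, and all other variables vanish. For $i=1,\dots,N$, with $j$ the level of node $i$, \emph{step} $i$ consists of two segments. On each, the clock increases by $\lambda2^{j-1}$, and variables that are not mentioned stay fixed.
\begin{enumerate}
\item The block $\beta_{\sigma(i)}$ moves from $0$ to $\frac{2j+1}{2j+2}r_j[v_i]_j$. The $\beta$-blocks of the children of $i$, if any, move to $0$.
\item The block $\beta_{\sigma(i)}$ moves on to $r_j[v_i]_j$. If $i<N$ and node $i+1$ has level $j'$, then $\alpha_{\sigma(i+1)}$ moves to $r_{j'}[v_i]_{j'}$. If $i$ is high and $i+1$ is low, then $g$ moves to $\ell(v_i)$.
\end{enumerate}
The path up to the end of step $i$ depends only on $v_0,\dots,v_i$. The post-order ensures that $\alpha_\sigma$ moves only while $\beta_\sigma=0$, and that $g$ moves only while all low $\beta$-blocks vanish. Consequently, whenever a slot $\sigma$ of level $j$ has $\beta_\sigma\ne0$, it \emph{holds} a node $i$, in the sense that
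\begin{equation}\label{eq:hold}
 \alpha_\sigma=r_j[v_{i-1}]_j,\qquad \beta_\sigma=b\,r_j[v_i]_j,\qquad 0<b\le1,
\end{equation}
and $g=\ell(v_o)$ if $i$ belongs to phase $o$.

Let $\bar x$ equal $\varrho$ on the coordinates of the low slots and $2(J+1)$ on the others. Let $S$ be the union of all the paths, translated by $\bar x$, and let $h$ be the indicator of $S$. The only key on which $h$ depends is $u_0$. The set $S$ is a finite union of segments, and $\frac12\bar x\le x\le\frac32\bar x$ on $S$. There are $\lesssim P$ low coordinates and $\lesssim1$ others. Hence, on $S$,
\begin{equation}\label{eq:size}
 \|x\|_q\lesssim1\ \text{ in cases I and II}_p,\qquad \|x\|_2\lesssim1\ \text{ in case III}.
\end{equation}

\subsection{The smooth term}

Fix a $C^\infty$ function $\psi$ that vanishes on $(-\infty,\frac34]$ and equals $1$ on $[1,\infty)$. For a high node $i$ with level $j$ and slot $\sigma$, let
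\[
 f^i(y):=2(j+1)r_j^2\,\psi\bigl(1-\|\alpha_\sigma/r_j-\ell(u_{i-1})\|^2\bigr)\,
 \psi\bigl(2-\|\beta_\sigma/r_j\|^2\bigr)\,\ell(u_i)^T\beta_\sigma .
\]
For a phase $o$ and a low slot $\sigma$ of level $j$, let
\begin{gather}
 f^{o,\sigma}(y):=\frac{2(j+1)}\kappa\,\psi\bigl(1-\|g-\ell(u_o)\|^2\bigr)\,
 \psi(2-\|\alpha_\sigma\|^2)\,\psi(2-\|\beta_\sigma\|^2)\,\beta_\sigma^TA_{o,\sigma}\alpha_\sigma,\notag\\
 A_{o,\sigma}:=\tau W_{o,\sigma}+\sum_{o<i\le o+K,\ \sigma(i)=\sigma}\tilde u_i\tilde u_{i-1}^T,\label{eq:A}
\end{gather}
with $W_{o,\sigma}$ and $\tilde u_t$ specified below. The objective is
\[
 f(\bar x+y):=y_0-\sum_{i\text{ high}}f^i(y)-\sum_{o,\sigma}f^{o,\sigma}(y).
\]
We say that $f^i$ is \emph{guarded} by key $i-1$, and $f^{o,\sigma}$ by key $o$.

Fix an algorithm that makes $2^J-2$ evaluations, and regard its output as query number $2^J-1=(N-1)/2$. The blocks of a query $x$ are those of $x-\bar x$. Let $\Pi_k$ project onto the span of the low $\alpha$- and $\beta$-blocks of the queries numbered from $\max\{1,k-K\}$ to $k$, with $\Pi_0:=0$. Its rank is at most $4J(K+1)$.

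In the \emph{truncated run}, query $k$ is answered with a function $f_k$ in place of $f$. The algorithm is extended arbitrarily to inconsistent answers. We use two constructions.
\begin{itemize}
\item \emph{Cases I and II$_4$.} We take $\tilde u_t:=u_t$, and the $W_{o,\sigma}$ have independent standard normal entries. The function $f_k$ is $f$ without the terms guarded by keys $t\ge2k$.
\item \emph{Cases II$_2$ and III.} The algorithm is assumed deterministic, and $W_{o,\sigma}:=0$. We take $\tilde u_t:=u_t-\Pi^tu_t$, where $\Pi^t$ projects onto the span of the range of $\Pi_{\lfloor t/2\rfloor}$ and of the $\tilde u_l$ with $t-K\le l<t$. The function $f_k$ is $f$ without the terms guarded by keys $t\ge2k$, and without the summands with $i>2k$ in \eqref{eq:A}.
\end{itemize}
The second construction is well defined by induction: $f_k$ involves $u_t$ and $\tilde u_t$ only for $t\le2k$, and these are available once query $k$ is made. The projector $\Pi^t$ has rank at most $D$ and is determined by $u_0,\dots,u_{t-1}$. In the first construction, we set $\Pi^t:=0$.

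\begin{lemma}\label{lem:good}
It is likely that all $\|A_{o,\sigma}\|\lesssim\kappa$ and that, for every node $i$ of every phase $o$, every $c\in\C_i$ and every $c'\in\C_{i-1}$,
\begin{equation}\label{eq:check}
 \bigl|c^TA_{o,\sigma(i)}c'-\mathbf 1\{c=u_i,\ c'=u_{i-1}\}\bigr|\le\iota .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:code}(b), it is likely that $\|\Pi^tu_t\|\le\tau$ for all $t$. In that event, $1-\tau^2\le u_t^T\tilde u_t\le1$, and $|c^T\tilde u_t|\le2\tau$ for every codeword $c\ne u_t$.

Fix a codeword $c$ and a phase $o$, and put $Y_t:=\min\{1,(c^T\tilde u_t)^2/(4\tau^2)\}$. Given the earlier keys, $c^T\tilde u_t=w^Tu_t$ for a fixed $w$ with $\|w\|\le1$. By Lemma~\ref{lem:code}(c), the conditional mean of $Y_t$ is at most $1/(2n_0\tau^2)\le1/(2K+2)$. Since $\exp(Y_t)\le1+2Y_t$, we obtain
\[
 \Prob\Bigl(\sum_{t=o}^{o+K}Y_t>J^2\Bigr)\le\exp(1-J^2).
\]
There are $2^{O(J)}$ pairs $(c,o)$, so it is likely that
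\begin{equation}\label{eq:cross}
 \sum_{o\le t\le o+K,\ t\ne i}(c^T\tilde u_t)^2\le4\tau^2J^2=4J^{-2}\quad\text{for all }o,\ i\text{ and }c\in\C_i .
\end{equation}

Now expand $c^TA_{o,\sigma(i)}c'$ using \eqref{eq:A}. The summand of index $i$ is within $2\tau$ of the indicator in \eqref{eq:check}. The other summands total at most $4J^{-2}$ in absolute value, by \eqref{eq:cross} and Cauchy--Schwarz. The term $\tau c^TW_{o,\sigma(i)}c'$ exceeds $\iota/2$ in absolute value with probability at most $2\exp(-J^2/3200)$. A union bound proves \eqref{eq:check}.

In cases II$_2$ and III, the vectors $\tilde u_o,\dots,\tilde u_{o+K}$ are orthogonal with norm at most $1$, so $\|A_{o,\sigma}\|\le1=\kappa$. In case II$_4$, \eqref{eq:cross} shows that their Gram matrix has absolute row sums at most $1+\sqrt K$. This number bounds the norm of the sum in \eqref{eq:A}. By Proposition~\ref{prop:tails}(c), it is likely that all $\|W_{o,\sigma}\|\le3\sqrt{n_0}$. Hence $\|A_{o,\sigma}\|\lesssim\sqrt P=\kappa$.
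\end{proof}

We call the problem \emph{regular} when the conclusions of Lemma~\ref{lem:good} hold.

\subsection{Stationarity in the hard problem}

A guess $v$ is \emph{right at} $i$ if $v_{i-1}=u_{i-1}$, $v_i=u_i$ and, when $i$ belongs to phase $o$, $v_o=u_o$. If $v$ is right at $i<N$ and $v_{i+1}=u_{i+1}$, then $v$ is right at $i+1$. A point of $S$ is \emph{terminal} if it ends the path of a guess that is right at $N$.

\begin{lemma}\label{lem:geometry}
For a regular problem, the second and third derivatives of $f$ on $\R^n$ and the oscillation of $f$ on $S$ are $\lesssim1$. In cases I and II$_p$, if a nonterminal point is $(\epsilon,\epsilon)$-KKT, then $\epsilon_0\lesssim\epsilon$. In case III, the same holds for $(0,\epsilon)$-KKT points.
\end{lemma}

\begin{proof}
\emph{Smoothness.} Each $f^i$ is $2(j+1)r_j^3$ times a function of $(\alpha_\sigma,\beta_\sigma)/r_j$ whose derivatives of order at most three are bounded by absolute constants. Each $f^{o,\sigma}$ is a bilinear form of norm $\lesssim1$ multiplied by cutoffs of unit scale. The terms attached to one slot have disjoint supports, and there are $2J+1$ slots. As $r_j\le1$, and $0\le y_0\le J+1$ on the paths, the first claim follows.

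\emph{Slopes.} A slot with $\beta_\sigma=0$ contributes nothing to $f$. If it holds node $i$ as in \eqref{eq:hold}, its terms sum to $2(j+1)\lambda2^jb\,\theta_i$, where
\[
 \theta_i:=\begin{cases}
 \mathbf 1\{v_{i-1}=u_{i-1}\}\,\ell(u_i)^T\ell(v_i)&\text{if $i$ is high},\\
 \mathbf 1\{v_o=u_o\}\,v_i^TA_{o,\sigma(i)}v_{i-1}&\text{if $i$ is in phase $o$}.
 \end{cases}
\]
By Lemma~\ref{lem:code}(e) and \eqref{eq:check}, $\theta_i$ is within $\iota$ of $1$ if $v$ is right at $i$, and within $\iota$ of $0$ otherwise. Thus $f$ is affine on both segments of step $i$. Its increments on them are
\[
 \lambda2^j\bigl(\tfrac12-(2j+1)\theta_i+j(\theta_{i'}+\theta_{i''})\bigr)
 \quad\text{and}\quad\lambda2^j\bigl(\tfrac12-\theta_i\bigr),
\]
where $i',i''$ are the children of $i$ if $j\ge1$. Since $(4J+1)\iota\le\frac14$, both increments are at most $-\lambda2^j/4$ if $v$ is right at $i$. Otherwise, both are at least $\lambda2^j/4$.

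\emph{Lengths.} Let $|d|:=\|d\|_{\bar x}$ in cases I and II$_p$, and $|d|:=\|d\|$ in case III. We claim that the displacement $d$ along a segment of a step of level $j$ satisfies
\begin{equation}\label{eq:length}
 \epsilon_0|d|\lesssim\lambda2^j .
\end{equation}
The clock moves by $\lambda2^{j-1}$. At most three slots move, each of some level $l\le j+1$.
\begin{itemize}
\item In case I, the gate is fixed. A slot contributes $\lesssim r_l$ to $|d|$, and $\epsilon_0r_l=\lambda2^{l/3}$.
\item In case II$_p$, a low slot contributes $\lesssim r_l/\varrho$ by Lemma~\ref{lem:code}(d), and $\epsilon_0r_l/\varrho\le\lambda2^{l/2}$ by \eqref{eq:balance}. The gate and the high slots contribute $\lesssim1$. They move only if $j\ge j_0-1$, and then $\epsilon_0\le\lambda2^{j+1}$.
\item In case III, the gate is fixed and $r_l=(\lambda2^l)^{1/2}$ at every level. A slot contributes $\lesssim r_l$, and $\epsilon_0r_l=\lambda2^{l/2}$.
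\end{itemize}
This proves \eqref{eq:length}.

\emph{Descent directions.} Let $x\in S$ be nonterminal. If $x$ is the initial point, move forward with $v_1=u_1$. Otherwise, $x$ lies on step $i$ of the path of some guess $v$, after the start of that step. If $v$ is not right at $i$, move backward. If $v$ is right at $i$, move forward; when $x$ ends the step, we have $i<N$ and continue with $v_{i+1}=u_{i+1}$. In every case, we obtain a feasible direction $d$ with $\epsilon_0|d|\lesssim-\nabla f(x)^Td$.

It follows that $\epsilon_0\lesssim|\nabla f(x)+w|_*$ for every regular normal $w$ at $x$, where $|\cdot|_*$ is the dual norm. There are finitely many terminal points, so the inequality extends by limits to every $w\in\partial h(x)$.

In cases I and II$_p$, $|w|_*=\|\bar Xw\|_\infty$. If $x$ is $(\epsilon,\epsilon)$-KKT, then $\bar x\le2x$ gives $|\nabla f(x)+w|_*\le2\epsilon+2(J+1)\epsilon$ for some $w\in\partial h(x)$. In case III, a $(0,\epsilon)$-KKT point has $z=0$ because $x>0$, so $|\nabla f(x)+w|_*\le\epsilon$ for some such $w$.
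\end{proof}

\subsection{Complexity of the hard problem}

We say that query $k$ \emph{touches} key $t$ if $\|\Pi_ku_t\|>\tau$, or if $\ell(u_t)$ is within $\frac12$ of the gate of that query or of one of its scaled high blocks $\alpha_\sigma/r_j$.

\begin{lemma}\label{lem:hide}
It is likely that the output of the algorithm on $(f,h)$ is not terminal. In case I, this holds even if each query returns all the derivatives of $f$.
\end{lemma}

\begin{proof}
Say that the truncated run \emph{fails} if some query $k$ touches a key $t\ge2k$. We first show that it is likely not to fail. If the first $k$ queries are independent of $u_t$, then Lemma~\ref{lem:code}(b) and the separation of the labels give
\begin{equation}\label{eq:touch}
 \Prob(\text{query $k$ touches key $t$})\le(\sqrt Q+2J+2)/Q\le2Q^{-1/2}.
\end{equation}
In cases I, II$_2$ and III, this independence holds for all $t\ge2k$, and a union bound suffices.

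Consider case II$_4$ and fix $t\ge2k$. Let $E$ be the event that no failure occurs before query $k$ and that query $k$ touches key $t$. The functions $f_1,\dots,f_{k-1}$ depend on $u_t$ only through the summands $u_tu_{t-1}^T$ and $u_{t+1}u_t^T$ of \eqref{eq:A}. If neither $t$ nor $t+1$ is a low node, \eqref{eq:touch} applies. Otherwise, the summands that are present belong to a single phase $o\ge t-K$. Regard them as one element $\Theta$ of the space of tuples $(A_{o,\sigma})_\sigma$, with the Frobenius norm. Let $\Prob_0$ refer to the experiment in which $\Theta$ is removed. In that experiment, the first $k$ queries are independent of $u_t$, so $\Prob_0(E)\le2Q^{-1/2}$.

Condition on the seed, the keys and the matrices of the other phases. Phase $o$ appears in $f_l$ only if $l>o/2\ge k-K/2$. For each such $l<k$, the answer to query $l$ is determined by the products $A_{o,\sigma}\alpha_\sigma$ and $A_{o,\sigma}^T\beta_\sigma$. After subtracting known quantities, these are inner products of $(\tau W_{o,\sigma})_\sigma+\Theta$ with tuples of matrices from
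\[
 \mathcal U:=\{Y\mid(I-\Pi_{k-1})Y(I-\Pi_{k-1})=0\}.
\]
For unit vectors $u,u'$, the projection of $uu'^T$ onto $\mathcal U$ has squared norm
\[
 1-(1-\|\Pi_{k-1}u\|^2)(1-\|\Pi_{k-1}u'\|^2)\le\|\Pi_{k-1}u\|^2+\|\Pi_{k-1}u'\|^2 .
\]
On $E$, we have $\|\Pi_{k-1}u_l\|\le\tau$ for all $l\ge t-1$, because $t-1\ge2(k-1)$. The projection of $\Theta$ therefore has squared norm at most $8\tau^2$. We apply Lemma~\ref{lem:gauss} and remove the conditioning by Jensen's inequality, which gives
\[
 \Prob(E)\le\exp(4)\,\Prob_0(E)^{1/2}\le\exp(4)\sqrt2\,Q^{-1/4}.
\]
The sum over the at most $N^2$ pairs $(k,t)$ tends to zero.

Suppose now that the truncated run does not fail. The terms guarded by keys $t\ge2k$ then vanish near query $k$. In cases I and II$_4$, it follows that $f=f_k$ near that query. In cases II$_2$ and III, the other omitted summands have $2k<i\le o+K$ with $o<2k$. For $t\in\{i-1,i\}$, we then have $k\le\lfloor t/2\rfloor\le k+K$, so $\tilde u_t$ is orthogonal to the low blocks of query $k$. Hence $(\beta_\sigma^T\tilde u_i)(\tilde u_{i-1}^T\alpha_\sigma)$ vanishes there together with its gradient. In all cases, the truncated run coincides with the true run.

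At a terminal point, the $\alpha$-block of the root is $r_J\ell(u_{N-1})$. A terminal output would thus touch key $N-1$ at query $(N-1)/2$, which is a failure.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $L,M,R,\Delta>0$ and $q\in[1,\infty]$. There is $C>0$ such that the following holds for all sufficiently small $\epsilon$. In each setting below, no algorithm making at most $\epsilon^{-\gamma}/\log^C(1/\epsilon)$ evaluations finds the indicated point with probability at least $\frac12$ on every problem satisfying Problem Assumption~\ref{asm:problem} with $n\le\epsilon^{-3}$:
\begin{enumerate}
\item[(i)] deterministic algorithms, $(\epsilon,\epsilon)$-KKT points, and $\gamma=\gamma_2(q)$;
\item[(ii)] randomized algorithms, $(\epsilon,\epsilon)$-KKT points, and $\gamma=\gamma_4(q)$;
\item[(iii)] randomized algorithms that receive all derivatives of $f$ at each query, $(\epsilon,\epsilon)$-KKT points, and $\gamma=3/2$;
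\item[(iv)] deterministic algorithms, $(0,\epsilon)$-KKT points, $q\ge2$, and $\gamma=2$.
\end{enumerate}
The hard problems have $f\in C^\infty$, and $h$ is the indicator of a finite union of segments.
\end{theorem}

\begin{proof}
Use case I for (iii) and case III for (iv). For (i) and (ii), take $p=2$ and $p=4$ respectively, and use case I if $q\le p$ and case II$_p$ otherwise.

By Lemmas~\ref{lem:good} and~\ref{lem:hide}, it is likely that the problem is regular and that the output after $2^J-2$ evaluations is not terminal. For a deterministic algorithm, this provides one such problem. In cases I and II$_4$, the problem is independent of the seed. By averaging, some regular problem then has a terminal output with probability less than $\frac12$.

It remains to rescale. Replace $(f,h)$ with $(Z^{-4}f(Z\,\cdot),h(Z\,\cdot))$, where $Z:=J^{C_1}$. The bounds on the Hessian, the third derivative, the radius and the oscillation are divided by $Z^2$, $Z$, $Z$ and $Z^4$, respectively. By \eqref{eq:size} and Lemma~\ref{lem:geometry}, Problem Assumption~\ref{asm:problem} holds if $C_1$ and $J$ are large enough. An algorithm for the rescaled problem is also one for the original problem, and an $(\epsilon_p,\epsilon_d)$-KKT point of the former yields a $(Z^4\epsilon_p,Z^3\epsilon_d)$-KKT point of the latter. By Lemma~\ref{lem:geometry}, there is $C_2$ such that only terminal points are acceptable outputs when
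\[
 \epsilon\le2^{-J/\gamma}J^{-C_2}.
\]
Take the largest such $J$. Then $2^J-2\ge\epsilon^{-\gamma}/\log^C(1/\epsilon)$ for a suitable $C$. Finally, $n\lesssim2^J\le\epsilon^{-2}$, so $n\le\epsilon^{-3}$ for small $\epsilon$.
\end{proof}

\section{Discussion and future work}

Under Problem Assumption~\ref{asm:problem}, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the optimal exponents for every $q$. Gradients achieve the same exponent as exact Hessians when $q\le2$, and also when $q\le4$ if randomization is allowed. Randomization lowers the exponent exactly when $q>2$, provided that $n$ is polynomial in $1/\epsilon$. For $2\le q<\infty$, the interior-point test has a strictly smaller deterministic exponent than exact complementarity. That last statement compares two different certificates in the worst case, and does not predict the behavior of a solver on a given problem.

The hard regularizers are nonconvex and nonseparable. Smaller exponents may be possible when $h$ is convex or separable, and our results do not decide this.

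We did not optimize the logarithmic factors, and we do not know which of them are necessary.

Finally, Algorithm~\ref{alg} uses the problem constants, stores an $n\times n$ matrix, and takes finite differences in exact arithmetic. We have neither bounded the cost of its subproblems nor tested it numerically. An adaptive limited-memory version would be the next step toward an implementation.

\begin{thebibliography}{99}\small
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{ABO} A. Y. Aravkin, R. Baraldi, and D. Orban. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{AD} B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.
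\bibitem{B} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.}, 18, 1989.
\bibitem{BCY} W. Bian, X. Chen, and Y. Ye. Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization. \emph{Math. Program.}, 149, 2015.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CO} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{DT} A. De Marchi and A. Themelis. An interior proximal gradient method for nonconvex optimization. arXiv:2208.00799, 2022.
\bibitem{Box} Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.44190.
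\bibitem{DG} N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.
\bibitem{HLY} G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. \emph{Math. Program.}, 178, 2019.
\bibitem{HMT} H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\bibitem{JMP} R. Jiang, A. Mokhtari, and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.
\bibitem{KN} D. M. Kane and J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 61, 2014.
\bibitem{LO} G. Leconte and D. Orban. An interior-point trust-region method for nonsmooth regularized bound-constrained optimization. arXiv:2402.18423, 2024.
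\bibitem{OW} M. O'Neill and S. J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. \emph{IMA J. Numer. Anal.}, 41, 2021.
\bibitem{P} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{V} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem{Zh} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
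\end{thebibliography}

\end{document}
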